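# Preemptive On-line Max Min Dispersion with Parameterised Triangle Inequality: a $1/\alpha^2$ Lower Bound and a Randomised $4/\alpha^2$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** If distances satisfy the parameterised triangle inequality $d(u,v)+d(v,z)\ge\alpha d(u,z)$, both Max Sum and Max Min Facility Dispersion can be approximated within $2/\alpha$. We ask whether this remains possible on-line, when only the $p$ currently selected items are kept and a discarded item cannot be selected again.

For Max Min it does not. For every $0<\alpha<2$ and $p\ge3$, every deterministic algorithm has a factor larger than both $2/\alpha$ and $1/\alpha^2$. For metrics the bound is $1+\sqrt2$. For $\alpha\le1$ and $p\ge5$, the best factor that a randomised algorithm can achieve with probability at least $1/2$ lies between $1/\alpha^2$ and $4/\alpha^2$. The lower bounds need no complexity assumption. The upper bound uses one random bit and assumes that $\alpha$ is known.

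In contrast, Max Sum has a deterministic on-line factor of $4/\alpha$ for $\alpha\le1$. The two variants, which have the same off-line guarantee, thus depend on $\alpha$ differently on-line.

**Keywords:** facility dispersion, parameterised triangle inequality, on-line algorithms, preemption, lower bounds

## 1 Introduction

A news page or a search engine often shows a short list of $p$ mutually dissimilar items while new candidates keep arriving. The simplest way to maintain the list is to decide, for each new item, whether it should replace one of the listed items. Whatever is not on the list is dropped.

When all candidates are available at once, choosing the list is the *Facility Dispersion Problem*. Its Max Sum and Max Min variants have 2-approximation algorithms for metric distances [11, 15]. Sydow [16] generalised both guarantees to $2/\alpha$ under the *parameterised triangle inequality* ($\alpha$-PTI), and showed that this is optimal for Max Min unless $P=NP$.

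Section 6.1 of [16] mentions an on-line variant, noting that $\alpha$ can be updated as the data arrive. If every item is retained, one can rerun the off-line algorithm and keep the factor $2/\alpha$. We study what remains of this guarantee when only the selected items are retained.

For Max Min, the dependence on $1/\alpha$ becomes at least quadratic. One factor $1/\alpha$ is lost because the algorithm cannot know which of many similar items will matter later. A second is lost because different distance scales require different items, and there is no room to prepare for all of them.

### 1.1 Contributions

Let $H_n=1+\frac12+\dots+\frac1n$ and

$$\varphi(\alpha)=\frac{1+\alpha+\sqrt{(1+\alpha)^2+4\alpha^2}}{2\alpha^2}. \tag{1}$$

In the model defined in Section 3, we prove:

- a lower bound $\varphi(\alpha)>\max\{2/\alpha,1/\alpha^2\}$ for deterministic Max Min algorithms, for all $0<\alpha<2$ and $p\ge3$ (Section 5.2);
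- that for $\alpha\le1$ and $p\ge3$, no randomised Max Min algorithm guarantees a factor below $1/\alpha^2$ with probability above $1/H_{p-1}$ (Section 5.3);
- a Max Min algorithm that, given $\alpha$, has factor $4/\alpha^2$ with probability at least $1/2$ and always has factor $8/\alpha^3$ (Section 5.4);
- that the best on-line factor for Max Sum lies between $2/\alpha$ and $4/\alpha$ for $\alpha\le1$ (Section 5.5).

Table 1 collects the bounds. For deterministic Max Min algorithms with $p\ge4$, we do not determine the exponent of $1/\alpha$.

| Problem and type of guarantee | Lower bound | Upper bound |
|---|---|---|
| Max Min, probability $1/2$, $p\ge5$ | $1/\alpha^2$ | $4/\alpha^2$ |
| Max Min, in expectation, $p\ge3$ | $1/(\alpha^2+\alpha/H_{p-1})$ | $8/\alpha^2$ |
| Max Min, deterministic, $p=2$ | $2/\alpha$ | $2/\alpha$ |
| Max Min, deterministic, $p=3$ | $\varphi(\alpha)$ | $4/\alpha^2$ |
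| Max Min, deterministic, $p\ge4$ | $\varphi(\alpha)$ | $8/\alpha^3$ |
| Max Sum, deterministic or randomised, $p\ge2$ | $2/\alpha$ | $4/\alpha$ |

**Table 1.** Bounds on the best on-line factor for $0<\alpha\le1$.

## 2 Related Work

We know of no earlier work on how the parameter of the triangle inequality affects on-line dispersion. Even for metrics, we know of no earlier lower bound above 2 for Max Min in the model studied here.

### 2.1 Previous Work on Off-line Facility Dispersion

The greedy algorithm GMM for Max Min [15] is based on farthest-first selection, as is the $k$-center algorithm of Gonzalez [9]. The factor 2 for Max Sum is due to Hassin, Rubinstein and Tamir [11]. After the generalisation in [16], Ghadiri, Santiago and Shepherd [7] showed that $2/\alpha$ is also optimal for Max Sum in the relaxed range, assuming the planted clique conjecture. These off-line lower bounds concern running time, whereas ours hold with unlimited computation.

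### 2.2 Previous Work on Dispersion in Data Streams

The following results concern metrics. Drosou and Pitoura [6] maintain an 8-approximation for Max Min using a cover tree of the data. Ceccarello et al. [4] adapt the doubling algorithm of Charikar et al. [5] to dispersion. Composable core-sets are studied in [1, 12], and streams with outliers in [14].

Wang, Fabbri and Mathioudakis [17] show that a threshold algorithm of Borassi et al. [2] has factor $2/(1-\varepsilon)$. It stores $O(p\log\Delta/\varepsilon)$ items, where $\Delta$ is the ratio of the largest to the smallest distance. For $k$-center, factor $2+\varepsilon$ is possible with memory independent of $\Delta$ [10, 13]. Guha [10] also proves space lower bounds for algorithms that must estimate the error of each cluster.

### 2.3 Origin of the Model and Techniques

Our model is on-line selection with preemption, as studied for submodular functions in [3]. Hiding an important item among indistinguishable ones is a standard lower-bound device. The new part of our construction combines it with a conflict between scales so that the two losses multiply.

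Our algorithm takes geometric phases and their random shift from [5], and the farthest-first order from [9]. We add an admission and eviction rule that attains the quadratic factor on half of all scales.

## 3 On-line Facility Dispersion Problem

A *distance function* $d$ is symmetric and non-negative, and $d(u,v)=0$ exactly when $u=v$. For a set $P$ of $p\ge2$ items, the two objectives are

$$f_{MIN}(P)=\min_{\{u,v\}\subseteq P}d(u,v),\qquad f_{SUM}(P)=\sum_{\{u,v\}\subseteq P}d(u,v),$$

where $u\neq v$.

An instance is a finite *stream* of at least $p$ distinct items. An *on-line algorithm* selects the first $p$ items. It then either rejects each new item or exchanges it for a selected one. Rejected and discarded items can never be selected again. The algorithm is not told when the stream ends.

For a stream $I$, let $ALG(I)$ be the value of the final selection and $OPT(I)$ the best value of any $p$ items of $I$. The stream is fixed independently of the algorithm's random choices. The algorithm has:

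- *factor $\rho$* if $OPT(I)\le\rho\,ALG(I)$ always holds;
- *factor $\rho$ with probability $q$* if, for every $I$, this inequality holds with probability at least $q$;
- *factor $\rho$ in expectation* if $OPT(I)\le\rho\,E[ALG(I)]$ for every $I$.

Prefixes are streams too, so each guarantee applies at every fixed moment.

In the lower bounds, the algorithm knows $\alpha$ and sees all distances between items that have arrived, including discarded ones. Our algorithms evaluate distances only among the selected items and the new item.

## 4 Parameterised Triangle Inequality

**Definition 1** ([16]). *A distance function satisfies $\alpha$-PTI if $d(u,v)+d(v,z)\ge\alpha d(u,z)$ for all distinct $u,v,z$.*

Throughout, $0<\alpha<2$, all streams satisfy $\alpha$-PTI, and

$$c=2/\alpha>1.$$

For any three items, distinct or not, we then have

$$d(u,z)\le c\max\{d(u,v),d(v,z)\}. \tag{2}$$

An item is *within $R$* of a set if its distance to some member of the set is at most $R$. The first lemma is the usual pigeonhole bound on the optimum.

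**Lemma 1.** *If every item of $I$ is within $R$ of a set $K$ of at most $p-1$ items, then $OPT(I)\le cR$ for Max Min.*

*Proof.* Among any $p$ items, two are within $R$ of the same member of $K$. Apply (2). □

The second lemma helps to construct instances. Call a sequence $1=t_0\le t_1\le\dots\le t_p$ *admissible* if $\alpha t_{i+1}\le1+t_i$ for $0\le i<p$.

**Lemma 2.** *Assign a level $h(u,v)\in\{0,\dots,p\}$ to each unordered pair of distinct items. Suppose that in every triple the largest level exceeds the second largest by at most one. Then $d(u,v)=t_{h(u,v)}$ satisfies $\alpha$-PTI for every admissible sequence.*

*Proof.* Let a triple have levels $i\le j\le l$. It suffices to check the inequality for its longest side. If $l=0$, this is $\alpha\le2$. Otherwise $\alpha t_l\le1+t_{l-1}\le t_i+t_j$. □

## 5 On-line Approximation Bounds under $\alpha$-PTI

Both Max Min lower bounds follow from one family of examples. Its analysis and that of our main algorithm are given in the Appendix.

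### 5.1 Hard Example for Max Min Dispersion

Fix an admissible sequence and a large integer $N$. We define $p-1$ random streams with a common prefix.

The prefix begins with blocks $Z_{p-1},Z_{p-2},\dots,Z_1$, in this order, each of $N$ items. In each block $Z_i$, one item $z_i$ is *marked*, independently and uniformly at random. The marks are not announced. The prefix ends with the items of $Y=\{y_1,\dots,y_{p-1}\}$.

For $1\le j\le p-1$, the stream $I_j$ consists of the prefix followed by $j-1$ *remote* items. Distances are $d=t_h$, with the following levels:

- Two items of the same block, or two items of $Y$, have level $0$.
- A pair containing a remote item has level $p$.
- For $x\in Z_i$ and $v\in Z_{i-1}\cup\dots\cup Z_1\cup Y$,

$$h(x,v)=i-1+[x=z_i]+[v=y_i]. \tag{3}$$

Here a bracket equals 1 if its condition holds and 0 otherwise.

The two brackets represent the two losses. On $I_j$, the optimum can use both $z_j$ and $y_j$. The algorithm is unlikely to keep $z_j$, because it cannot recognise it in time. It can recognise $y_j$, but it does not know $j$.

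**Lemma 3.** *Let $p\ge3$, $\varepsilon>0$ and $N\ge p^3/\varepsilon$. Every $I_j$ satisfies $\alpha$-PTI and has $OPT(I_j)\ge t_{j+1}$. For every on-line algorithm,*

$$\sum_{j=1}^{p-1}\frac1j\Pr[ALG(I_j)>t_{j-1}]\le1+\varepsilon, \tag{4}$$

*and $\Pr[ALG(I_j)>t_j]\le\varepsilon$ for every $j$. The probabilities are over the marks and the algorithm's random choices.*

The proof is in Appendix 8.1.

### 5.2 Lower Bound for Deterministic Algorithms

**Theorem 1.** *Let $0<\alpha<2$ and $p\ge3$. No deterministic on-line algorithm for Max Min Dispersion has a factor smaller than $\varphi(\alpha)$. Moreover, $\varphi(\alpha)>\max\{2/\alpha,1/\alpha^2\}$.*

*Proof.* The number $\varphi=\varphi(\alpha)$ is the unique positive root of $g(x)=\alpha^2x^2-(1+\alpha)x-1$. We have

$$g\Big(\frac2\alpha\Big)=1-\frac2\alpha<0,\qquad g\Big(\frac1{\alpha^2}\Big)=-1-\frac1\alpha<0,\qquad g\Big(\frac{2+\alpha}{\alpha^2}\Big)=\frac{(2-\alpha)(1+\alpha)}{\alpha^2}>0.$$

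Hence $\max\{2/\alpha,1/\alpha^2\}<\varphi<(2+\alpha)/\alpha^2$. Put

$$t_0=1,\qquad t_1=\alpha\varphi-1,\qquad t_2=\varphi,\qquad t_3=\dots=t_p=\frac{1+\varphi}{\alpha}.$$

The bounds on $\varphi$ give $1<t_1<2/\alpha<t_2$, and $g(\varphi)=0$ gives $t_3=\varphi t_1>t_2$. Also $\alpha t_1<1+t_0$, $\alpha t_2=1+t_1$ and $\alpha t_3=1+t_2\le1+t_3$. So the sequence is admissible, and

$$t_2/t_0=t_3/t_1=\varphi.$$

An algorithm with a factor below $\varphi$ would always have $ALG(I_1)>t_0$ and $ALG(I_2)>t_1$. The left side of (4) would be at least $3/2$, which is impossible for $\varepsilon<1/2$. □

For example, $\varphi(1)=1+\sqrt2$ and $\varphi(1/2)=3+\sqrt{13}\approx6.61$. The corresponding off-line factors are 2 and 4.

### 5.3 Lower Bound for Randomised Algorithms

**Theorem 2.** *Let $0<\alpha\le1$ and $p\ge3$, and consider any randomised on-line algorithm for Max Min Dispersion.*

1. *If it has factor $\rho<1/\alpha^2$ with probability $q$, then $q\le1/H_{p-1}$. In particular, $q<1/2$ for $p\ge5$.*
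2. *If it has factor $\rho$ in expectation, then $\rho\ge1/(\alpha^2+\alpha/H_{p-1})$. This bound tends to $1/\alpha^2$ as $p\to\infty$.*

*Proof.* Use the admissible sequence $t_i=\alpha^{-i}$, for which $t_{j+1}/t_{j-1}=1/\alpha^2$.

In part 1, every probability in (4) is at least $q$. Thus $qH_{p-1}\le1+\varepsilon$ for every $\varepsilon>0$. The last claim follows from $H_4=25/12>2$.

For part 2, inequality (4) gives an index $j$ with $\Pr[ALG(I_j)>t_{j-1}]\le(1+\varepsilon)/H_{p-1}$. The quotient $ALG(I_j)/OPT(I_j)$ is at most $\alpha^2$ if $ALG(I_j)\le t_{j-1}$, at most $\alpha$ if $ALG(I_j)\le t_j$, and always at most 1. Averaging the guarantee over the marks gives

$$\frac1\rho\le E\left[\frac{ALG(I_j)}{OPT(I_j)}\right]\le\alpha^2+\frac{\alpha(1+\varepsilon)}{H_{p-1}}+\varepsilon.$$

Now let $\varepsilon\to0$. □

### 5.4 Randomised $4/\alpha^2$ Guarantee for Max Min Dispersion

A *farthest-first order* $g_1,\dots,g_p$ of a set starts with any of its items. Each subsequent $g_i$ is a remaining item farthest from $\{g_1,\dots,g_{i-1}\}$. Let $r_i$ be its distance from that set, and let $r_1=\infty$. Then $r_1\ge r_2\ge\dots\ge r_p$.

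The algorithm PFF (*phased farthest-first*) is shown in Figure 1. Each selected item $u$ has a label $\ell(u)$, the radius within which it blocks new items.

---

INPUT: $p\ge2$, $c=2/\alpha$, a bit $b$, and a stream

OUTPUT: a $p$-element set $P$, maintained as the stream is read

1. Let $P$ be the first $p$ items. Let $T$ be the largest power $c^e$ with integer $e\equiv b\pmod2$ and $c^e\le c^2f_{MIN}(P)$.
2. Start a phase: compute a farthest-first order $g_1,\dots,g_p$ of $P$, and set $\ell(g_i)=\min\{r_i,T\}$.
3. While some item of $P$ has a label smaller than $T$:
   - read the next item $v$;
   - if $d(v,u)<\ell(u)$ for some $u\in P$, reject $v$;
   - otherwise, discard the $g_i$ of largest index still in $P$, and add $v$ with $\ell(v)=T$.
4. Replace $T$ by $c^2T$ and go to step 2.

**Fig. 1.** PFF: an on-line algorithm for Max Min Dispersion.

---

**Theorem 3.** *Let $0<\alpha<2$ and $p\ge2$. On every stream $I$, algorithm PFF satisfies $OPT(I)\le(2/\alpha)^3ALG(I)$ for both values of $b$, and*

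$$OPT(I)\le(2/\alpha)^2ALG(I)$$

*for at least one value of $b$. With a uniformly random $b$, it therefore has factor $4/\alpha^2$ with probability $1/2$, and factor $16/(\alpha^2(2+\alpha))<8/\alpha^2$ in expectation.*

The proof is in Appendix 8.2. Together with Theorem 2, this determines the best factor achievable with probability $1/2$ up to a multiplicative constant of 4, for all $\alpha\le1$ and $p\ge5$.

### 5.5 Linear Bounds for Max Sum Dispersion

We first note that the off-line factor cannot be beaten on-line, even with unlimited computation.

**Lemma 4.** *Let $0<\alpha<2$ and $p\ge2$. For either objective, no on-line algorithm has a factor below $2/\alpha$ with a fixed positive probability, or in expectation.*

*Proof.* Present $p$ blocks of $N$ items, and mark a random item in each. A marked item has distance $c$ from all items of later blocks. All other distances are 1. Since $\alpha c=2$, this satisfies $\alpha$-PTI. The marked items have pairwise distances $c$.

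The distances revealed up to the end of a block do not depend on its mark. So its marked item is selected at that moment with probability at most $p/N$. With probability at least $1-p^2/N$, the final selection contains no marked item, and then all its distances are 1. Let $N\to\infty$. □

**Theorem 4.** *For $0<\alpha\le1$ and $p\ge2$, Max Sum Dispersion has a deterministic on-line algorithm with factor $4/\alpha$. The algorithm does not need to know $\alpha$.*

*Proof.* Let $a=\lceil p/2\rceil$, let $A$ be the first $a$ items, and put $w(v)=\sum_{u\in A}d(u,v)$. The algorithm keeps $A$ permanently. It also maintains a set $B$ of the $p-a$ items outside $A$ with the largest weights $w$. Write $w(X)$ for the total weight of a set $X$. Then

$$ALG(I)\ge w(A)/2+w(B).$$

Let $O$ be optimal. We use the standard averaging of the triangle inequality (cf. [15]). Since $\alpha\le1$, the inequality $\alpha d(x,y)\le d(x,u)+d(u,y)$ holds even when $u\in\{x,y\}$. Summing it over $u\in A$ and $\{x,y\}\subseteq O$ gives

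$$\alpha a\,OPT(I)\le(p-1)w(O).$$

By the choice of $B$, we have $w(O)\le w(A)+\frac{p}{p-a}w(B)$. Also $(p-1)/a\le2$ and $p(p-1)\le4a(p-a)$. Hence

$$\alpha\,OPT(I)\le2w(A)+4w(B)\le4\,ALG(I).\qquad\square$$

### 5.6 Max Min Dispersion with Two or Three Items

The condition $p\ge3$ in Theorem 1 is necessary, and for $p=3$ that theorem is tight up to a constant.

**Theorem 5.** *Let $0<\alpha<2$. Max Min Dispersion has deterministic on-line algorithms with factor $2/\alpha$ for $p=2$ and factor $4/\alpha^2$ for $p=3$.*

*Proof.* For $p=2$, keep the first item $z$ and an item farthest from it. Apply Lemma 1 with $K=\{z\}$.

For $p=3$, maintain items $z,y,x$ and a number $\mu$ with two properties:

- the three selected items have pairwise distances at least $\mu$;
- every item seen is within $\mu$ of $y$ or within $c\mu$ of $z$.

Initially, let $z,y,x$ be a farthest-first order of the first three items, and let $\mu=r_3$. When $v$ arrives, put $r=\min\{d(v,z),d(v,y)\}$.

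If $r\le\mu$, reject $v$. If $\mu<r\le d(z,y)$, replace $x$ by $v$ and set $\mu=r$. Both properties are preserved in these cases.

If $r>d(z,y)$, set $\mu=d(z,y)$ and replace the triple $(z,y,x)$ by $(z,v,y)$. Its distances are at least $\mu$. The number $\mu$ has not decreased, so by (2) every item previously covered by $y$ is now within $c\mu$ of $z$.

Lemma 1 with $K=\{z,y\}$ gives $OPT(I)\le c^2\mu\le c^2ALG(I)$. □

## 6 Practical Applications

### 6.1 Keeping Items in Reserve

Suppose that a system may retain $m\ge p$ items and display any $p$ of them. A small reserve does not remove the quadratic loss: for $\alpha\le1$ and $p\ge3$, a deterministic Max Min algorithm with a factor below $1/\alpha^2$ needs $m\ge2p-2$. This is shown at the end of Appendix 8.1.

With $m=2p$, one can run PFF for both values of $b$ and display the better set. By Theorem 3, this has deterministic factor $4/\alpha^2$.

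### 6.2 Result Diversification

The Max Sum objective of Gollapudi and Sharma [8] combines distances with positive relevance scores $w$. It equals $f_{SUM}$ for

$$d'(u,v)=w(u)+w(v)+2\lambda d(u,v)\quad(u\ne v),$$

where $\lambda\ge0$ and $d'(u,u)=0$. Lemma 2 of [16] states that, for $0<\alpha\le1$, the function $d'$ satisfies $\alpha$-PTI whenever $d$ does. In this range, Theorem 4 therefore gives on-line factor $4/\alpha$ for the combined objective as well.

## 7 Conclusions and Future Work

When only the selected items are kept and $p\ge3$, no deterministic algorithm retains the guarantee $2/\alpha$ for Max Min, for any $0<\alpha<2$. For $\alpha\le1$ and $p\ge5$, the best factor achievable with probability $1/2$ is $\Theta(1/\alpha^2)$ for Max Min and $\Theta(1/\alpha)$ for Max Sum.

The main open question is whether a deterministic Max Min algorithm can achieve $O(1/\alpha^2)$ for every $p$ without a reserve. The exact constants are also open, even for metrics. Finally, PFF needs $\alpha$ in advance. It would be useful to obtain the same order of guarantee while learning $\alpha$ from the stream, as suggested in [16].

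## References

1. S. Aghamolaei, M. Farhadi, and H. Zarrabi-Zadeh. Diversity maximization via composable coresets. In *Proc. CCCG*, 2015.
2. M. Borassi, A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Better sliding window algorithms to maximize subadditive and diversity objectives. In *Proc. PODS*, 2019.
3. N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *Proc. SODA*, 2015.
4. M. Ceccarello, A. Pietracaprina, G. Pucci, and E. Upfal. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *Proc. VLDB Endowment*, 10(5), 2017. arXiv:1605.05590.
5. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33(6):1417–1440, 2004.
6. M. Drosou and E. Pitoura. Diverse set selection over dynamic data. *IEEE Transactions on Knowledge and Data Engineering*, 26(5), 2014.
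7. M. Ghadiri, R. Santiago, and B. Shepherd. Beyond submodular maximization via one-sided smoothness. In *Proc. SODA*, 2021. arXiv:1904.09216.
8. S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. In *Proc. WWW*, pages 381–390, 2009.
9. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
10. S. Guha. Tight results for clustering and summarizing data streams. In *Proc. ICDT*, pages 268–275, 2009.
11. R. Hassin, S. Rubinstein, and A. Tamir. Approximation algorithms for maximum dispersion. *Operations Research Letters*, 21(3):133–137, 1997.
12. P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *Proc. PODS*, 2014.
13. R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. In *Proc. APPROX*, 2008.
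14. A. Pietracaprina, G. Pucci, and S. Zanon. Streaming algorithms for robust max-min diversification. arXiv:2610.01456, 2026.
15. S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2):299–310, 1994.
16. M. Sydow. Approximation guarantees for Max Sum and Max Min facility dispersion with parameterised triangle inequality and applications in result diversification. *Mathematica Applicanda*, 42(2):241–257, 2014.
17. Y. Wang, F. Fabbri, and M. Mathioudakis. Streaming algorithms for diversity maximization with fairness constraints. In *Proc. ICDE*, 2022. arXiv:2208.00194.

## 8 Appendix: Proofs

### 8.1 Proof of Lemma 3 from Section 5.1

*The streams satisfy $\alpha$-PTI.* All levels lie in $\{0,\dots,p\}$. We check the condition of Lemma 2.

A triple containing a remote item has at least two pairs of level $p$. A triple inside $Y$ has only level 0. For any other triple, let $Z_i$ be the earliest block that it meets. There are three cases.

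- All three items lie in $Z_i$. Then all levels are 0.
- Exactly two items $x,x'$ lie in $Z_i$, and the third is $v$. Then $h(x,x')=0$, while $h(x,v)$ and $h(x',v)$ differ by at most one by (3).
- Only $x$ lies in $Z_i$, and the others are $v,v'$. By (3), the levels $h(x,v)$ and $h(x,v')$ are at least $i-1$ and differ by at most one. The level $h(v,v')$ is either 0 or given by (3) for an index below $i$. So it is at most $i$.

In each case, the largest level exceeds the second largest by at most one.

*The optimum.* In $I_j$, take $z_j,\dots,z_{p-1}$, the item $y_j$, and the $j-1$ remote items. These are $p$ items. We have $h(z_j,y_j)=j+1$. Every other pair of chosen prefix items has some $z_i$ with $i>j$ as its earlier member, and thus has level at least $i\ge j+1$. Pairs with a remote item have level $p\ge j+1$. Hence $OPT(I_j)\ge t_{j+1}$.

*The marked items are lost.* Run the algorithm on all the streams with the same marks and random choices. Let $S$ be its selection after the common prefix, and let $G$ be the event that $S$ contains no marked item.

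The distances revealed up to the end of $Z_i$ do not depend on which of its items is marked. At that moment, $z_i$ is therefore selected with probability at most $p/N$. If it is not selected then, it cannot return. Thus

$$\Pr[\text{not }G]\le(p-1)p/N\le\varepsilon/p. \tag{5}$$

*What success on $I_j$ requires.* Assume $G$, and let $P$ be the final selection on $I_j$. It consists of items of $S$ and remote items. Let $C$ be the set of unmarked items in $Z_1\cup\dots\cup Z_j\cup Y$.

By (3), all pairs in $C$ have level at most $j-1$, except the pairs $\{x,y_j\}$ with $x\in Z_j$, which have level $j$.

Suppose $f_{MIN}(P)>t_{j-1}$. Then $P$ contains at most two items of $C$, and if it contains two, they are $y_j$ and an item of $Z_j$. It also contains at most one item from each of $Z_{j+1},\dots,Z_{p-1}$, and at most $j-1$ remote items. These bounds add up to

$$2+(p-1-j)+(j-1)=p,$$

so all of them are attained. Consequently, $f_{MIN}(P)\le t_j$, and $j$ belongs to the set

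$$J=\{\,i:\ y_i\in S\text{ and }S\text{ meets each of }Z_i,\dots,Z_{p-1}\,\}.$$

In particular, $G$ implies $ALG(I_j)\le t_j$ in all cases. Together with (5), this proves $\Pr[ALG(I_j)>t_j]\le\varepsilon$.

*Few indices can belong to $J$.* Suppose $J$ is non-empty, and let $i$ be its least element. The set $S$ contains at least $|J|$ items of $Y$ and at least $p-i$ items of the blocks. Hence

$$|J|+p-i\le|S|=p. \tag{6}$$

So $|J|\le i$, which gives $\sum_{j\in J}1/j\le1$. This also holds if $J$ is empty. Finally,

$$\sum_{j=1}^{p-1}\frac1j\Pr[ALG(I_j)>t_{j-1}]\le E\Big[\sum_{j\in J}\frac1j\Big]+H_{p-1}\Pr[\text{not }G]\le1+\varepsilon.\qquad\square$$

*The claim of Section 6.1.* Let a deterministic algorithm retain at most $m$ items, and let $S$ now be the set retained after the prefix. Take $t_i=\alpha^{-i}$ and $N>pm$. As in (5), some choice of marks makes $G$ hold. A factor below $1/\alpha^2$ then forces $J=\{1,\dots,p-1\}$. The count in (6) gives $2p-2\le|S|\le m$. □

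### 8.2 Proof of Theorem 3 from Section 5.4

A phase may end without reading an item. Only finitely many consecutive phases do so, because $T$ grows while $P$ stays fixed. We may therefore evaluate the algorithm at moments when it is waiting for an item in step 3.

We show by induction that at the start of every phase:

- **(A)** $f_{MIN}(P)\ge T/c^2$;
- **(B)** every item seen is within $T/c$ of $P$.

Both hold after step 1. Consider a phase that starts with these properties.

*Observation 1.* Throughout the phase, distinct $u,v\in P$ satisfy $d(u,v)\ge\min\{\ell(u),\ell(v)\}$.

Indeed, for $i<j$ we have $d(g_i,g_j)\ge r_j\ge\ell(g_j)$. If $v$ was accepted during the phase while $u$ was selected, then $d(u,v)\ge\ell(u)$ by step 3.

Whenever the algorithm is waiting, $P$ consists of a prefix $g_1,\dots,g_s$ and all items accepted in this phase. The accepted items have label $T$, and some label is smaller than $T$. Thus $s\ge2$, and the smallest label is

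$$\mu=\ell(g_s)=r_s<T.$$

Since $r_s$ is a distance between two items selected at the start of the phase, Observation 1 and (A) give

$$f_{MIN}(P)\ge\mu\ge T/c^2. \tag{7}$$

*Observation 2.* Whenever the algorithm is waiting, every item seen is within $\max\{T,c\mu\}$ of $K=P\setminus\{g_s\}$.

By the farthest-first choice of $g_s$, all of $g_1,\dots,g_p$ are within $\mu$ of $\{g_1,\dots,g_{s-1}\}\subseteq K$. Now consider any item seen so far.

- If it arrived before this phase, it is within $T/c$ of some $g_i$ by (B). By (2), it is within $c\max\{T/c,\mu\}$ of $K$.
- If it was accepted in this phase, it belongs to $K$.
- If it was rejected in this phase because of an item $u\in K$, it is within $\ell(u)\le T$ of $K$.
- Otherwise, it was rejected because of some $g_i$ with $i\ge s$. Its distance to $g_i$ is less than $\ell(g_i)\le\mu$. By (2), it is within $c\mu$ of $K$.

This proves Observation 2.

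*The next phase.* When the phase ends, all labels equal $T$. Observation 1 gives $f_{MIN}(P)\ge T$, which is (A) for the new threshold $c^2T$.

If the phase read no item, (B) remains true. Otherwise, its last step replaced $g_s$ by an accepted item $v$, leaving $P=K\cup\{v\}$. Apply Observation 2 just before this step. Every earlier item is within $\max\{T,c\mu\}\le cT$ of $K$. This gives (B) for $c^2T$ and completes the induction.

*The guarantee.* At the end of the stream, Observation 2 and Lemma 1 give

$$OPT(I)\le\max\{cT,c^2\mu\}. \tag{8}$$

There are three cases:

- If $OPT(I)>cT$, then $OPT(I)\le c^2\mu$ by (8).
- If $OPT(I)\le T$, then $OPT(I)\le c^2\mu$ by (7).
- If $T<OPT(I)\le cT$, then $OPT(I)\le c^3\mu$ by (7).

Since $ALG(I)\ge\mu$, the factor $c^3$ always holds, and the factor $c^2$ can fail only in the third case. The threshold is always $T=c^e$ with $e\equiv b\pmod2$, so that case implies

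$$\lceil\log_cOPT(I)\rceil-1\equiv b\pmod2.$$

The left side depends only on the stream. Hence the third case occurs for at most one value of $b$.

For a uniformly random $b$, it follows that

$$E[ALG(I)]\ge\frac{c^{-2}+c^{-3}}2\,OPT(I)=\frac{\alpha^2(2+\alpha)}{16}\,OPT(I).\qquad\square$$
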